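# Baseline Confounders Generically Identify Per-Protocol Survival under Informative Treatment Switching When Prognosis Is a Time-Homogeneous Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients often leave a therapy because it is failing them, and health records describe their condition much better at initiation than afterwards. Standard instrumental variable corrections for such switching assume a treatment effect shared by all patients. We show that this assumption can be exchanged for one about the disease. Suppose that the prognostic state is recorded at baseline, with overlap, and then evolves unobserved as a smooth time-homogeneous diffusion. Its drift, covariance and event hazard are unknown functions of state and treatment. In every dimension, for every such diffusion with noise bounded away from zero and almost every perturbation of the hazards, we prove that baseline covariates, switch dates and event dates identify per-protocol survival. The switching rule is unknown and may use the entire hidden history. It must be non-anticipating, make a bounded number of switches, and leave a fixed positive chance of no further switch shortly after each treatment starts. A minimum distance estimator converges at a polynomial rate, with a small exponent, uniformly over these rules. If the intensity of the first switch is an unknown smooth function of the current state, and overlap is stronger, a cross-fitted estimator of standardized survival is root-$n$ asymptotically normal. An example shows that the genericity condition cannot be omitted.

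## 1. Introduction

Comparisons of long-term therapies in electronic health records are complicated by treatment switching. The quantity that carries over between cohorts with different switching habits is per-protocol survival, the survival that would be seen under sustained use of a treatment. Clinicians, however, change treatment in response to a prognosis that the record seldom tracks. Inverse probability of censoring weighting (Robins and Finkelstein, 2000) needs this prognosis to be measured throughout follow-up. Without such measurements or further structure, survival under dependent censoring is not identified (Tsiatis, 1975).

Instrumental variable (IV) methods supply structure by restricting the treatment effect. Robins and Tsiatis (1991) assume a common acceleration factor. Ying and Tchetgen Tchetgen (2023) and Michiels et al. (2025) assume a common hazard difference. Liu et al. (2026) carried this approach to observational data with their DRIVE estimator. They observed that confounding is far easier to record at initiation than later, so that the initial treatment can serve as an instrument. Their hazard difference is constant across patients and over time, and it stops when treatment stops. Yet lack of efficacy is a leading reason for switching. Switchers may then be precisely the patients whose effect is atypical, and the factors that drive switching are themselves changed by treatment.

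Other approaches impose mixed proportional hazards or related structure (Heckman and Honoré, 1989; Abbring and van den Berg, 2003), or rank invariance (Beyhum et al., 2022). Wang et al. (2026) allow heterogeneous effects through a hidden Markov model for compliance types, but their target is the stratum of always-compliers.

We take the premise of Liu et al. (2026) literally: the factors that confound switching are recorded once, at baseline, and never again. In the tradition of Woodbury and Manton (1977), we let them follow a diffusion, which we leave nonparametric. Two sources of information then appear. The way in which the predictive value of baseline covariates changes over time reveals the dynamics. The course of a patient after a switch carries information on the hidden state at the switch. Our contributions are as follows.

1. Under overlap and a rank condition, per-protocol survival is identified for every non-anticipating rule with boundedly many switches that satisfies a persistence condition (Theorem 1). It can be estimated at a polynomial rate, uniformly over these rules (Theorem 3). Heterogeneous effects, carry-over, treatment-affected confounders and switching on individual benefit are all allowed.
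2. The rank condition holds for almost every perturbation of the hazard, in every dimension and for every smooth diffusion whose noise is bounded away from zero (Theorem 2).
3. When the first switch has an intensity that depends smoothly on the current hidden state, standardized survival can be estimated at the root-$n$ rate, under a similar rank condition and stronger overlap (Theorem 4).

Recovering a differential operator from solutions whose derivatives span is a known technique. See Bal and Uhlmann (2013) for elliptic equations and arXiv:2612.19814 for time marginals of a diffusion. Bal and Chou (2004) and Nickl and Seizilles (2025) study inverse problems with exit times and killing locations. We use the spanning technique as a last step. The obstacle here is that the relevant solution, per-protocol survival, is itself unobserved, because an unknown rule removes patients selectively. Our use of post-switch outcomes is a local, finite-dimensional counterpart of proxy methods (Miao et al., 2018), and it needs no completeness assumption. The genericity argument follows the pattern of Sauer et al. (1991).

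Section 2 gives the model and the identification results. Section 3 defines the estimators, and Section 4 states their properties. Section 5 presents an example, and Section 6 discusses limitations. The theorems are proved in the Supplementary Materials.

## 2. Setting and identification

### 2.1. Notation for observed data

We observe $n$ independent patients, each with baseline covariates $L\in\mathbb R^p$ and initial treatment $Z\in\{0,1\}$. The treatment $D(t)\in\{0,1\}$ starts at $Z$ and changes at times $S_1<S_2<\cdots$. Put $S_0=0$, and $S_j=\infty$ if there is no $j$th switch. *Spell $j$* is the interval $[S_j,S_{j+1})$. Patients are followed until the event time $T$ or a fixed time $\tau$. If administrative censoring times are known and independent of everything else given $(Z,L)$, one may restrict to patients whose censoring time is at least $\tau$.

If $S_j<T\wedge\tau$, set $V_j=S_j$ and $R_j=(S_{j+1}\wedge T\wedge\tau)-S_j$. Otherwise set $V_j=\infty$ and $R_j=0$. These are the observed start and length of spell $j$. For a fixed integer $K$, let $P$ be the law of
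$$O=(Z,L,V_1,\dots,V_{K+1},R_0,\dots,R_K).$$
We write $\|P-P'\|$ for the supremum of $|P(A)-P'(A)|$ over *rectangles* $A$, meaning products of intervals of the extended line. On $\mathbb R^p$, $|x|$ is the maximum norm, and $Q(x,s)=\{y:|y-x|\le s\}$. The class $C_b^\infty$ consists of bounded functions with bounded derivatives of every order.

### 2.2. Potential outcomes and hidden prognosis

**Assumption 1 (Causal setting).** There are a filtration $(\mathcal F_t)$, a $p$-dimensional $(\mathcal F_t)$-Brownian motion $W$, and a unit exponential variable $\mathcal E$ independent of $\mathcal F_\infty$, such that the following hold.

(i) **Recorded baseline state.** The pair $(Z,L)$ is $\mathcal F_0$-measurable, and the prognostic state starts at $X(0)=L$.

(ii) **Time-homogeneous disease.** For unknown $b_d,\sigma_d,h_d\in C_b^\infty$ with $h_d\ge0$,
$$dX(t)=b_{D(t)}(X(t))\,dt+\sigma_{D(t)}(X(t))\,dW(t),\qquad T=\inf\Big\{t:\int_0^th_{D(s)}(X(s))\,ds\ge\mathcal E\Big\}.$$

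(iii) **Non-anticipating switching.** The $S_j$ are $(\mathcal F_t)$-stopping times tending to infinity.

We call any such specification a *model*. By (i), the initial treatment is independent of $(W,\mathcal E)$ given $L$, so it is unconfounded. By (iii), switching may depend on time, on the whole past of $X$, and on outside randomness. The matrix $a_d=\sigma_d\sigma_d^\top$ may be singular, so some coordinates can be constant or deterministic.

The potential event time $T(d)$ is obtained from (ii) with $D\equiv d$. Our target is
$$v_d(t,x)=\Pr\{T(d)>t\mid L=x\}.$$
By the Feynman–Kac formula, $v_d(t,\cdot)=e^{t\mathcal H_d}1$, where
$$\mathcal H_d\phi=\tfrac12\operatorname{tr}(a_d\nabla^2\phi)+b_d^\top\nabla\phi-h_d\phi .$$
No relation between $\mathcal H_0$ and $\mathcal H_1$ is assumed.

### 2.3. Assumptions and identification

The time derivatives of $v_d$ at zero are $c_{d,j}=\mathcal H_d^{\,j}1$. We need these functions to distinguish nearby states. For $m\ge1$, put
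$$q_m=\binom{m+p}{p},\qquad N_m=(m+1)(q_m+p).$$
For an operator $\mathcal H$ of the above form, let $\mathsf C_m(x)$ be the $q_m\times N_m$ matrix with entries $\partial^\alpha\mathcal H^j1(x)$. Its rows are indexed by multi-indices $\alpha$ of order at most $m$, and its columns by $0\le j<N_m$. Let $\lambda_m(x;\mathcal H)$ be its smallest singular value.

**Definition.** The operator $\mathcal H$ is *resolving of order $m$*, with constant $\varepsilon>0$, if $\lambda_m(x;\mathcal H)\ge\varepsilon e^{-|x|/\varepsilon}$ for all $x$.

Fix the treatment $d$ of interest.

**Assumption 2 (Regularity for unrestricted switching).** For some $\varepsilon\in(0,1)$:

(i) **Overlap.** The measure $\Pr(Z=d,L\in\cdot)$ has a density $f(x)\ge\varepsilon e^{-|x|^2/\varepsilon}$.

(ii) **Bounded number of switches.** $V_{K+1}=\infty$ almost surely.

(iii) **Persistence.** For each $j\ge0$, on $\{V_j<\infty\}$,
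$$\Pr(V_{j+1}\le V_j+\varepsilon\mid Z,L,V_1,\dots,V_j)\le1-\varepsilon .$$

(iv) **Resolution.** With constant $\varepsilon$, $\mathcal H_d$ is resolving of order $2$ and $\mathcal H_{1-d}$ is resolving of order $3N_2+2$.

Conditions (i)–(iii) concern only the observed law. Condition (iii) holds, for example, whenever the switching intensity is bounded. Condition (iv) does not involve the switching rule.

Given numbers $\Lambda_0,\Lambda_1,\dots$, let $\mathcal M$ be the set of models whose coefficients have all derivatives of order $l$ bounded by $\Lambda_l$, for every $l$. Any two models lie in a common such set.

**Theorem 1 (Identification and stability).** *Let a model in $\mathcal M$ satisfy Assumption 2. Consider any other model in $\mathcal M$, with any switching rule, and mark its quantities by primes. If $P'=P$, then $\mathcal H_d'=\mathcal H_d$ and $v_d'=v_d$. More generally, for every $\varrho>0$,*
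$$\sup_{t\le\tau,\ |x|\le\varrho}|v_d(t,x)-v_d'(t,x)|\le C\,\|P-P'\|^{\kappa}. \tag{1}$$
*The exponent $\kappa\in(0,1]$ depends only on $p,K,\tau,\varepsilon$ and $(\Lambda_l)$. The constant $C$ depends only on these and $\varrho$.*

The proof is in Section S2. It looks for a time scale on which some spell $k$ starts early with appreciable probability, while switch $k+1$ is much rarer. Spell $k$ is then almost free of selection, and it reveals the short-term survival curve of its own treatment. If that treatment is $1-d$, the spell is used to measure the hidden state at the end of spell $k-1$. A renewal equation then removes the selection from spell $k-1$.

If Assumption 2 holds for both values of $d$, both operators are identified. So is survival under every fixed treatment schedule, which has the form $e^{t_1\mathcal H_{d_1}}\cdots e^{t_k\mathcal H_{d_k}}1$.

We next show that resolution is typical. Let $\chi$ be smooth, equal to one on $Q(0,2/3)$, and supported in $Q(0,1)$. With independent $\xi_{i\alpha}$ uniform on $[-1,1]$, define
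$$\xi(x)=\sum_{i\in\mathbb Z^p}\sum_{\alpha}2^{-|\alpha|}\,\xi_{i\alpha}\,\chi(x-i)\,(x-i)^\alpha ,$$
where $|\alpha|$ is the order of the multi-index. Each derivative of $\xi$ has a deterministic bound.

**Theorem 2 (Genericity).** *Let $\mathcal H$ have coefficients $a,b,h\in C_b^\infty$, with $a$ positive semidefinite and $\inf_x\operatorname{tr}a(x)>0$. For every $\delta_0>0$, with probability one, replacing $h$ by $h+\delta_0\xi$ gives an operator that is resolving of every order.*

If $\inf h>0$ and $\delta_0$ is small, the perturbed function is again a hazard. The exceptional null set does not depend on the switching rule. Hence, for almost every pair of perturbed hazards, identification holds simultaneously for all rules and baseline laws that satisfy Assumption 2(i)–(iii). The proof is in Section S3.

## 3. Estimation and inference methods

### 3.1. Minimum distance estimation with an unrestricted rule

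Let $\mathbb P_n$ be the empirical law. Choose a model in $\mathcal M$ whose observed law minimizes $\|P'-\mathbb P_n\|$ to within $1/n$, and let $\hat v_d$ be its per-protocol survival.

Rectangles form a Vapnik–Chervonenkis class, so $E\|\mathbb P_n-P\|\le C_0n^{-1/2}$ with $C_0=C_0(p,K)$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For $\alpha\in(0,1)$, define a confidence band as the range of $v_d'$ over all models in $\mathcal M$ with $\|P'-\mathbb P_n\|\le C_0/(\alpha\sqrt n)$.

### 3.2. Cross-fitted estimation with a Markov first switch

Suppose now that patients who start on $d$ make their first switch with unknown intensity $\gamma(X(t))$. Fix $t\le\tau$ and a known smooth, compactly supported density $\nu$ for the target population. We estimate
$$\psi=\int v_d(t,x)\,\nu(x)\,dx .$$
We drop the index $d$. Let $J\phi=(\partial^\alpha\phi)_{|\alpha|\le2}$, and write $\mathcal H=\theta(x)^\top J$ and $\mathcal A=\mathcal H-\gamma$. Define
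$$Y(r)=\big(1\{T\wedge S_1>r\},\ 1\{S_1\le r,\,S_1<T\}\big)^\top,\qquad \mu(r,x)=E\{Y(r)\mid Z=d,L=x\}.$$
The components of $\mu$ are $u=e^{r\mathcal A}1$ and $w=\int_0^re^{s\mathcal A}\gamma\,ds$. They satisfy $\partial_ru=\mathcal Au$ and $\partial_rw=\mathcal Aw+\gamma$. With $\beta=(\theta^\top,\gamma)^\top$, this says
$$\partial_r\mu=\mathsf F(\mu)^\top\beta,\qquad \mathsf F(\mu)=\begin{pmatrix}Ju&Jw\\-u&1-w\end{pmatrix}. \tag{2}$$
At each $x$, equation (2) is a linear regression over follow-up time $r$. Whenever $G(x)$ below is invertible,
$$\beta(x)=G(x)^{-1}\int_0^\tau\mathsf F(\mu)\,\partial_r\mu\,dr,\qquad G(x)=\int_0^\tau\mathsf F(\mu)\mathsf F(\mu)^\top dr. \tag{3}$$

We correct the plug-in estimator by an influence function (Newey, 1994). Let a star denote the formal adjoint, and set
$$\nu_s=e^{s\mathcal H^*}\nu,\qquad \omega(x)=\int_0^t\nu_s(x)\,Jv(t-s,x)\,ds,\qquad g(r,x)=\mathsf F(\mu)^\top G^{-1}\binom{\omega}{0}.$$
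For a path $y:[0,\tau]\to\mathbb R^2$, put
$$\mathcal T_x(y)=\big[g(r,x)^\top y(r)\big]_{r=0}^{r=\tau}-\int_0^\tau\{(\partial_r+\mathcal A^*)g\}(r,x)^\top y(r)\,dr .$$
The influence function is
$$\varphi(O)=\frac{1\{Z=d\}}{f(L)}\,\mathcal T_L\{Y-\mu(\cdot,L)\}. \tag{4}$$

Let $\varrho_n=(\log n)^{2/3}$ and $B_n=Q(0,\varrho_n+1)$. Take smooth cutoffs $0\le\chi_n\le1$, equal to one on $Q(0,\varrho_n)$ and supported in the interior of $B_n$, with derivatives bounded uniformly in $n$. Split the sample into a fixed number of equal folds (Chernozhukov et al., 2018). For each fold:

1. Estimate $f$ and $\mu$ on $B_n$ from the other folds. Compute $\hat G$ and $\tilde\beta=(\tilde\theta^\top,\tilde\gamma)^\top$ from (3), and put $\tilde{\mathcal A}=\tilde\theta^\top J-\tilde\gamma$.
2. Define $\hat{\mathcal H}=\hat\theta^\top J$ as $\chi_n\tilde\theta^\top J$ plus the smallest nonnegative constant multiple of the Laplacian that makes the second-order part positive semidefinite. Compute $\hat v$, $\hat\nu_s$ and $\hat\omega$ from $\hat{\mathcal H}$.
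3. Put $\hat g=\chi_n\mathsf F(\hat\mu)^\top\hat G^{-1}(\hat\omega^\top,0)^\top$. Form $\hat\varphi$ from (4) using $\hat g,\tilde{\mathcal A},\hat f,\hat\mu$, with $\hat\varphi=0$ when $L\notin B_n$.
4. Compute
$$\int\hat v(t,x)\nu(x)\,dx+\int\chi_n\hat\omega^\top(\tilde\theta-\hat\theta)\,dx+\text{(average of $\hat\varphi$ over the fold)}. \tag{5}$$

If $\hat G$ is singular or $\hat f\le0$ somewhere on $B_n$, set (5) and $\hat\varphi$ to zero. Let $\hat\psi$ be the average of (5) over folds. Let $\hat{\mathcal V}$ be the sample mean of the cross-fitted $\hat\varphi^2$.

## 4. Theoretical Results

### 4.1. Minimum distance estimator

**Theorem 3.** *For every true model in $\mathcal M$ and every $n$, the band of Section 3.1 contains the whole function $v_d$ with probability at least $1-\alpha$. If Assumption 2 also holds, then*
$$E\sup_{t\le\tau,\ |x|\le\varrho}|\hat v_d(t,x)-v_d(t,x)|\le Cn^{-\kappa/2},$$
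*and the expected maximal width of the band on this set is at most $C(\alpha\sqrt n)^{-\kappa}$. The constants depend on the same quantities as in Theorem 1.*

Expectations are outer expectations where necessary. Coverage does not rely on resolution, which affects only the width. The proof is in Section S4.

### 4.2. Cross-fitted estimator

**Assumption 3 (Regularity for the cross-fitted estimator).** For some $\varepsilon>0$:

(i) **Markov first switch.** On $\{Z=d\}$, $S_1=\inf\{s:\int_0^s\gamma(X(r))\,dr\ge\mathcal E'\}$. Here $0\le\gamma\in C_b^\infty$, and $\mathcal E'$ is a unit exponential variable independent of $(Z,L,W,\mathcal E)$.

(ii) **Overlap and resolution.** The density $f$ is in $C_b^\infty$ and satisfies $f(x)\ge\varepsilon e^{-|x|/\varepsilon}$. The operator $\mathcal A$ is resolving of order $2$.

(iii) **Nuisance estimation.** In each fold, $\hat\mu$ is smooth and
$$\|\hat\mu-\mu\|_{C^7([0,\tau]\times B_n)}+\sup_{B_n}|\hat f-f|=O_p(n^{-1/4-\varepsilon}).$$

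Resolution of $\mathcal A$ is generic by Theorem 2, applied with $h+\gamma$ in place of $h$. Nothing after the first switch is used. Later switches are therefore unrestricted, and state-dependent dropout may be counted as a first switch.

**Theorem 4.** *Under Assumptions 1 and 3, $\varphi$ is bounded and has mean zero, and*
$$\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+o_p(1)\rightsquigarrow N(0,\mathcal V),\qquad\mathcal V=E\varphi^2 .$$
*Moreover, $\hat{\mathcal V}\to\mathcal V$ in probability, so Wald intervals are asymptotically valid when $\mathcal V>0$. Under Assumptions 1 and 3(i)–(ii), there are kernel estimators that satisfy Assumption 3(iii).*

The estimator is never given a measurement of the confounder after baseline. The root-$n$ rate is possible because a diffusion generator is local. The inversion (3) is finite-dimensional at each $x$, and integration by parts moves all derivatives from the data onto the smooth weight $g$. The proof is in Section S5.

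## 5. An Example

The diffusion structure alone does not give identification. Let $p=1$ and $y(x)=1/(1+e^{-x})$, and let $L$ have the logistic distribution in both arms. Under treatment $0$, take
$$dX=\sigma^2\{y(X)-\tfrac12\}\,dt+\sigma\,dW,\qquad h_0=1+y,\qquad\gamma=1-y,$$
with a constant $\sigma>0$. Under treatment $1$, let $X$ be a Brownian motion, let $h_1=3/2$, and allow no switching.

By Itô's formula, $y(X(t))$ is a martingale under treatment $0$. Since $h_0+\gamma=2$, the first spell ends at an exponential time that is independent of the untreated path. Given this time and $L$, the spell ends in an event with probability $\{1+y(L)\}/2$. Survival on treatment $1$ is exponential. The observed law therefore does not depend on $\sigma$. However,
$$e^tv_0(t,x)=1-ty+\frac{t^2y^2}{2}+\frac{t^3}{6}\{\sigma^2y^2(1-y)^2-y^3\}+O(t^4)$$
does depend on $\sigma$.

The functions $c_{0,0},c_{0,1},c_{0,2}$ have Wronskian $-2(y')^3$, and $y'\ge e^{-|x|}/4$. So $\mathcal H_0$ is resolving of order $2$. The only part of Assumption 2 that fails is resolution of $\mathcal H_1$. The only part of Assumption 3(i)–(ii) that fails is resolution of $\mathcal A$. Neither condition can be dropped. By Theorem 2, almost every small perturbation of the hazards restores both.

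## 6. Discussion

Informative switching can be resolved without a common treatment effect and without repeated measurement of confounders. The price is a disease state that is fully recorded at baseline and has smooth, time-homogeneous diffusion dynamics.

This model does not contain that of Liu et al. (2026), nor is it contained in theirs. They allow arbitrary time trends in the baseline hazard and prognostic factors that are never recorded. We exclude both, but we allow the effect to vary with the hidden state and to persist through it. The two methods use the same data, so each can serve as a check on the other. Equation (2) is also a testable restriction, because a single vector $\beta(x)$ must fit all follow-up times.

Theorem 3 is a statement of possibility. Its exponent is very small, its estimator is not computationally practical, and its proof extrapolates from short follow-up through time homogeneity. We do not determine the optimal exponent. We also leave open identification under unrestricted rules with unboundedly many switches. Theorem 4 uses the whole first spell, but it requires high smoothness, and we claim neither efficiency nor good finite-sample behavior when $p$ is large.

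## Supplementary Materials

### S1. Preliminaries

Call $\mathcal B=\theta^\top J$ *admissible* if $\theta\in C_b^\infty$ and its second-order part is positive semidefinite. We use Oleinik's estimate (Stroock and Varadhan, 1979, Section 3.2). It states that the Feynman–Kac semigroup $e^{s\mathcal B}$ preserves $C_b^\infty$, solves the backward equation, and satisfies
$$\|e^{s\mathcal B}\phi\|_{C^l}\le C\|\phi\|_{C^l}\qquad(s\le\tau,\ l\ge2), \tag{S1}$$
where $C$ depends only on $p,l,\tau$ and $\|\theta\|_{C^l}$. In particular, all derivatives of $v_d$ on $[0,\tau]\times\mathbb R^p$ are bounded, uniformly over $\mathcal M$. Duhamel's formula reads
$$e^{t\mathcal B}-e^{t\mathcal B'}=\int_0^te^{s\mathcal B'}(\mathcal B-\mathcal B')e^{(t-s)\mathcal B}\,ds. \tag{S2}$$
The exponential martingale inequality gives, for any Itô process with bounded coefficients,
$$\Pr\Big\{\sup_{r\le s}|X(r)-X(0)|>z\Big\}\le Ce^{-z^2/(Cs)}\qquad(s\le\tau). \tag{S3}$$
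This applies under every switching rule.

**Lemma S1.** *Let $\phi$ be defined on $[0,r]$ or on $Q(0,r)$, with $r\le1$. Suppose that $|\phi|\le\eta$ and that its derivatives of order $l+1$ are bounded by a constant. Then its derivatives of order at most $l$ at zero are $O(\eta r^{-l}+r)$.*

*Proof.* The Taylor polynomial of degree $l$ is $O(\eta+r^{l+1})$ on the domain. Rescale to $r=1$ and use the equivalence of norms on polynomials. $\square$

On a unit cube, the choice $r=\eta^{1/(l+1)}$ gives the bound $O(\eta^{1/(l+1)})$. We refer to this as *interpolation*.

**Lemma S2 (Renewal identity).** *Let $A=A^\circ\cap\{S_j<T\}$, where $A^\circ\in\mathcal F_{S_j}$. Suppose that $D(S_j)=d$ and $S_j+t<\tau$ on $A^\circ$. Then*
$$E\{v_d(t,X(S_j));A\}=\Pr(A,R_j>t)+E\{v_d(t-R_j,X(S_{j+1}));\,A,\ V_{j+1}<\infty,\ R_j\le t\}.$$

*Proof.* On $A^\circ$, consider
$$r\mapsto\exp\Big\{-\int_0^{S_j+r}h_{D(s)}(X(s))\,ds\Big\}\,v_d(t-r,X(S_j+r)),$$
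stopped at $r=t\wedge(S_{j+1}-S_j)$. By Itô's formula and $\partial_tv_d=\mathcal H_dv_d$, this is a bounded martingale. Equate its initial and final expectations. The exponential factor equals $\Pr(T>S_j+r\mid\mathcal F_\infty)$, which gives the identity. $\square$

### S2. Proof of Theorem 1

By symmetry take $d=0$. Constants depend only on the quantities listed in Theorem 1. Put
$$N=N_2,\quad m=3N+2,\quad \bar N=N_m,\quad M=18(N+1)(\bar N+1),\quad\Gamma=(p+K+2)M^{K+1}.$$

**Proposition S1.** *There are constants $C$ and $\rho_0>0$ with the following property. Let $\rho\le\rho_0$ and $\|P-P'\|\le\rho^\Gamma$. If $f\ge\rho$ and $\lambda_m(\cdot;\mathcal H_1)\ge\rho$ on $Q(x_0,\rho)$, then*
$$\max_{j\le N}|c_{0,j}(x_0)-c_{0,j}'(x_0)|\le C\rho .$$

*Proof.* We take $\rho_0$ small enough for the inequalities below. The functions $c_{0,j}$ and $c'_{0,j}$ are Lipschitz, so it suffices to prove the bound at one point of $Q(x_0,\rho)$.

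**Step 1: choice of a spell and a scale.** For $0\le j\le K+1$, define
$$s_j=\rho^{M^{K+1-j}},\qquad\eta_j=s_0^{\,p+1+j},\qquad A_j(x)=\{Z=0,\ L\in Q(x,s_j),\ V_j\le s_j\}.$$
Then $s_{K+1}=\rho$ and $\eta_{K+1}=\rho^\Gamma$. Call $x$ *$j$-interior* if $Q(x,s_j)\subset Q(x_0,\rho)$.

Every $0$-interior point has $P(A_0(x))\ge\rho s_0^p\ge\eta_0$. The point $x_0$ is $(K+1)$-interior and has $P(A_{K+1}(x_0))=0$. Hence there is a smallest $k\in\{0,\dots,K\}$ such that
$$P(A_{k+1}(x^*))<\eta_{k+1}\quad\text{for some $(k+1)$-interior point }x^* .$$
Set
$$\ell=s_{k+1},\qquad t_*=\ell^6,\qquad\zeta=t_*^{N+1},\qquad Q^*=Q(x^*,\ell/2).$$
The choice of $M$ gives $s_k^{1/3}=\zeta^{\bar N+1}$.

Let $x\in Q^*$, $j\le k$ and $A=A_j(x)$. Then $Q(x,s_j)\subset Q(x^*,\ell)$, so $x$ is $j$-interior. Minimality of $k$ gives $P(A)\ge\eta_j\ge\eta_k$. Also $\|P-P'\|\le\eta_{k+1}=s_0\eta_k$, so $P'(A)\ge\eta_k/2$. Conditionally on $A$, three facts follow.

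(a) The probabilities of any rectangle under the two models differ by at most $2s_0$.

(b) Under either model, $\{V_{k+1}\le\ell\}$ has probability at most $4s_0$. This is because $A\cap\{V_{k+1}\le\ell\}\subset A_{k+1}(x^*)$.

(c) Under either model, outside an event of probability at most $s_0$,
$$\sup_{r\le s_k}|X(r)-x|\le2\zeta^{\bar N+1},\qquad\sup_{r\le2t_*}|X(r)-x|\le2\ell^2 .$$

For (c), apply (S3) with $z=s^{1/3}$ at $s=s_k$ and at $s=2t_*$. The unconditional failure probability is at most $Ce^{-1/(C\rho)}$, whereas $s_0\eta_k\ge\rho^\Gamma$.

**Step 2: spell $k$ is almost free of selection.** On $\{Z=0\}$, the treatment in spell $k$ is $e=k\bmod2$. Let $x\in Q^*$ and $r\le\zeta$. Apply Lemma S2 to spell $k$ on $A_k(x)$, and divide by the probability of $A_k(x)$. The last term is $O(s_0)$ by (b). By (c), the left side is $v_e(r,x)+O(\zeta^{\bar N+1})$. Thus, in both models,
$$v_e(r,x)=\Pr\{R_k>r\mid A_k(x)\}+O(\zeta^{\bar N+1}).$$
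By (a), $|v_e-v_e'|(r,x)\le C\zeta^{\bar N+1}$ for $r\le\zeta$. Lemma S1 yields
$$\max_{i\le\bar N}\ \sup_{Q^*}|c_{e,i}-c_{e,i}'|\le C\zeta. \tag{S4}$$
If $k$ is even, this proves the proposition. From now on $k$ is odd. Spell $k-1$ is then on treatment $0$, and (S4) holds with $e=1$.

**Step 3: measuring the hidden state at switch $k$.** Fix $x\in Q(x^*,\ell/4)$. In this step and the next, $E$ and $E'$ denote expectations conditional on $A_{k-1}(x)$. Write
$$R=R_{k-1},\qquad\Xi=X(S_k),\qquad I_s=1\{V_k<\infty,\ R\le s\}\quad(s\le t_*).$$
When $I_s=1$ we have $S_k\le2t_*$. So $|\Xi-x|\le2\ell^2$ and $\Xi\in Q^*$, outside the exceptional event in (c).

Apply Lemma S2 to spell $k$ on $A_{k-1}(x)\cap\{I_s=1\}$. Since $2t_*+\zeta\le\ell$, fact (b) gives
$$E\{I_sv_1(r,\Xi)\}=E\{I_s1(R_k>r)\}+O(s_0)\qquad(r\le\zeta),$$
and likewise with primes. By (a), the function $r\mapsto E\{I_sv_1(r,\Xi)\}-E'\{I_sv_1'(r,\Xi)\}$ is $O(s_0)$ on $[0,\zeta]$. By Lemma S1, its derivatives of order at most $\bar N$ at zero are $O(\zeta)$. Using (S4) to replace $c_{1,i}'$ by $c_{1,i}$, we obtain
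$$|(E-E')\{I_s\,c_{1,i}(\Xi)\}|\le C\zeta\qquad(i\le\bar N). \tag{S5}$$

Let $\phi$ be any function with $\|\phi\|_{C^{m+1}}\le C$. Since $\lambda_m(x;\mathcal H_1)\ge\rho$, there are coefficients $z_i=O(1/\rho)$ such that $\phi-\sum_{i<\bar N}z_ic_{1,i}$ and all its derivatives of order at most $m$ vanish at $x$. This difference is $O(1/\rho)$ everywhere. On $Q(x,2\ell^2)$ it is $O(\ell^{2(m+1)}/\rho)=O(\zeta/\rho)$. With (S5) and (c), this gives
$$|(E-E')\{I_s\phi(\Xi)\}|\le C\zeta/\rho .$$
Apply this bound to each term of the identity
$$I_t\,v_0(t-R,\Xi)=I_t+\int_0^tI_s\,(\partial_tv_0)(t-s,\Xi)\,ds .$$
We conclude that
$$|(E-E')\{I_t\,v_0(t-R,\Xi)\}|\le C\zeta/\rho\qquad(t\le t_*). \tag{S6}$$

**Step 4: removing selection from spell $k-1$.** Lemma S2 for spell $k-1$, together with (c), gives
$$v_0(t,x)=E\{1(R>t)\}+E\{I_tv_0(t-R,\Xi)\}+O(\zeta),$$
and likewise with primes. Put $\delta=v_0-v_0'$. Subtracting, and using (a) and (S6), we find
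$$\delta(t,x)=E'\{I_t\,\delta(t-R,\Xi)\}+O(\zeta/\rho)\qquad(t\le t_*).$$
Assumption 2(iii) gives $EI_{t_*}\le1-\varepsilon$. Hence $E'I_{t_*}\le1-\varepsilon/2$ by (a).

Let $\Delta(z)\le1$ be the supremum of $|\delta|$ over $[0,t_*]\times Q(x^*,z)$. Using (c) once more,
$$\Delta(z)\le(1-\varepsilon/2)\,\Delta(z+2\ell^2)+C\zeta/\rho\qquad(0\le z\le\ell/4).$$
Iterate this inequality $\lfloor1/(8\ell)\rfloor$ times. Since $\zeta$ is a fixed power of $\ell$,
$$\Delta(0)\le C\zeta/\rho+(1-\varepsilon/2)^{\lfloor1/(8\ell)\rfloor}\le Ct_*^{N+1}/\rho .$$
Lemma S1 on $[0,t_*]$ now gives $\max_{j\le N}|c_{0,j}-c_{0,j}'|(x^*)\le Ct_*/\rho\le C\rho$. $\square$

**Completion of the proof of Theorem 1.** Let $\rho\le\rho_0$ and $\|P-P'\|\le\rho^\Gamma$. By Assumption 2(i) and (iv), there is a constant $C_1$ such that Proposition S1 applies at every point of $Q(x,1)$ whenever $C_1e^{C_1|x|^2}\le1/\rho$. At such an $x$, interpolation gives $J(c_{0,j}-c_{0,j}')(x)=O(\rho^{1/3})$ for $j\le N$.

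Write $\mathcal H_0=\theta^\top J$ and $\mathcal H_0'=\theta'^\top J$. For $j<N$,
$$(\theta-\theta')^\top Jc_{0,j}=c_{0,j+1}-c_{0,j+1}'-\theta'^\top J(c_{0,j}-c_{0,j}').$$
Resolution of order $2$ therefore gives $|\theta-\theta'|(x)\le Ce^{|x|/\varepsilon}\rho^{1/3}$ at such $x$. At all other $x$, the difference is bounded and $C_1\rho e^{C_1|x|^2}>1$. Hence, for every $x$ and every $\eta\in(0,1]$,
$$|\theta-\theta'|(x)\le C\min\{1,\rho^{1/3}e^{C_2|x|^2}\}\le C\rho^{\eta/3}e^{\eta C_2|x|^2}. \tag{S7}$$

If $P=P'$, let $\rho\to0$ to obtain $\theta=\theta'$. In general, (S2) and (S1) give
$$|v_0-v_0'|(t,x)\le C\int_0^tE|\theta-\theta'|(X'(s))\,ds,$$
where $X'$ is the primed diffusion on treatment $0$ started at $x$. By (S3), we can fix $\eta$, independently of $\varrho$, so that $Ee^{\eta C_2|X'(s)|^2}$ is bounded for $s\le\tau$ and $|x|\le\varrho$. Taking $\rho=\|P-P'\|^{1/\Gamma}$ in (S7) proves (1) with $\kappa=\eta/(3\Gamma)$. If $\|P-P'\|>\rho_0^\Gamma$, then (1) holds trivially after enlarging $C$. $\square$

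### S3. Proof of Theorem 2

Fix $m$, and write $q=q_m$ and $N=N_m$. Let $k=h+\delta_0\xi$, and let $c_j$ be the $j$th power of the perturbed operator applied to $1$. Constants below do not depend on location.

Fix $i\in\mathbb Z^p$ and $x\in Q(i,1/2)$. Condition on all random coefficients except the $\xi_{i\alpha}$ with $|\alpha|\le2N$. The vector $(\partial^\alpha k(x))_{|\alpha|\le2N}$ is an affine triangular function of these coefficients, with diagonal entries $\delta_02^{-|\alpha|}\alpha!$. It therefore has a bounded density, supported in a fixed bounded set.

Let $\pi(z)=z^\top a(x)z/2$. We have $c_1=-k$. By induction, for $j\ge1$ and $|\alpha|=e$,
$$\partial^\alpha c_j(x)=-\{\pi(\partial)^{j-1}\partial^\alpha k\}(x)+\text{a polynomial in derivatives of $k$ at $x$ of order below }2j-2+e. \tag{S8}$$
The coefficients of the polynomial are bounded. Since $\pi\ne0$, the polynomials $\pi(z)^{j-1}z^\alpha$ with $|\alpha|=e$ are linearly independent. So the leading terms in (S8) define a surjective linear map on the derivatives of $k$ of order $2j-2+e$. Its smallest singular value is bounded below, because $a(x)$ ranges over a relatively compact set of matrices that is bounded away from zero.

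Keep only the $q+p$ columns of $\mathsf C_m(x)$ with $j=1+l(m+1)$, $0\le l<q+p$. Call this submatrix $\mathsf B(x)$. The orders $2j-2+e$, for these $j$ and for $0\le e\le m$, are all distinct and at most $2N$. Complete each surjection above to an invertible map by adjoining orthonormal coordinates on its kernel. Leave the derivatives of all other orders unchanged. By (S8), the resulting change of variables is block triangular and injective. Its Jacobian is bounded below, and it maps the support to a bounded set. Thus $\mathsf B(x)$ has a bounded density with bounded support.

For a fixed unit vector $z$, it follows that $\Pr\{|z^\top\mathsf B(x)|\le C\eta\}\le C\eta^{q+p}$. The unit sphere in $\mathbb R^q$ has an $\eta$-net of size $C\eta^{-(q-1)}$. The cube $Q(i,1/2)$ has one of size $C\eta^{-p}$. The map $(z,x)\mapsto z^\top\mathsf B(x)$ has a deterministic Lipschitz constant, and restoring the deleted columns cannot reduce the smallest singular value. A union bound over the two nets gives
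$$\Pr\Big\{\inf_{x\in Q(i,1/2)}\lambda_m(x)\le\eta\Big\}\le C\eta .$$
Take $\eta=\eta_0e^{-|i|}$ and sum over $i$. With probability at least $1-C\eta_0$, we have $\lambda_m(x)\ge\eta_0e^{-|x|-1}$ for all $x$. Let $\eta_0\to0$, and then intersect over $m$. $\square$

### S4. Proof of Theorem 3

By Markov's inequality, the true model belongs to the set defining the band with probability at least $1-\alpha$. The fitted law is within $2\|\mathbb P_n-P\|+1/n$ of $P$. Every law in the set defining the band is within $\|\mathbb P_n-P\|+C_0/(\alpha\sqrt n)$ of $P$. Apply (1) and Jensen's inequality. $\square$

### S5. Proof of Theorem 4

**Step 1: the population quantities.** Fix $x$, and put $\lambda=\lambda_2(x;\mathcal A)$ and $N=N_2$. For a unit vector $z$, let $\phi(r)=z^\top Ju(r,x)$. Some derivative $\phi^{(j)}(0)$ with $j<N$ has absolute value at least $\lambda/\sqrt N$. Lemma S1, with $r$ a small multiple of $\lambda$, gives $\sup|\phi|\ge\lambda^{N+1}/C$. Since $\phi$ is Lipschitz, $\int_0^\tau\phi^2\ge\lambda^{3N+3}/C$.

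Let $e_0$ be the coordinate vector with $e_0^\top J\phi=\phi$. For any vector $z$ and scalar $y$, the quadratic form of $G(x)$ at $(z+ye_0,\,y)$ is
$$\int_0^\tau(z^\top Ju)^2\,dr+\int_0^\tau(z^\top Jw+y)^2\,dr .$$
The first term is at least $\lambda^{3N+3}|z|^2/C$. The second is at least $\tau y^2/2-C|z|^2$. Hence $G^{-1}$ is $O(e^{C|x|})$, and so is each of its derivatives.

The operator $\mathcal H^*$ is admissible and $\nu$ has compact support. The Feynman–Kac formula and (S3) give $|\nu_s(x)|\le Ce^{-|x|^2/C}$. By (S1) and interpolation, each derivative of $\nu_s$ has a Gaussian bound as well. The same then holds for $\omega$, $g$ and their derivatives. Since $1/f$ grows at most exponentially, $|\varphi|\le Ce^{-|L|^2/C}$. Linearity of $\mathcal T_x$ gives $E(\varphi\mid Z,L)=0$.

**Step 2: the estimated quantities.** Condition on the training data of one fold, and put $e_n=n^{-1/4-\varepsilon/2}$. On $B_n$, factors $e^{C|x|}$ are $n^{o(1)}$. Terms $e^{-\varrho_n^2/C}$ are smaller than every power of $1/n$, and we call them negligible. With probability tending to one, on $B_n$,
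$$\|\hat\mu-\mu\|_{C^7}+\|\tilde\beta-\beta\|_{C^5}+\|\hat G^{-1}-G^{-1}\|_{C^5}+\|1/\hat f-1/f\|_\infty\le e_n .$$
We work on this event. Since $\chi_n\mathcal H$ is admissible, the multiple of the Laplacian added in Section 3.2 is $O(e_n)$. Thus $\|\hat\theta-\chi_n\theta\|_{C^5(\mathbb R^p)}\le Ce_n$. It follows that (S1) holds for $\hat{\mathcal H}$ with $l\le5$ and for $\hat{\mathcal H}^*$ with $l=2$, and that $|\hat\nu_s(x)|\le Ce^{-|x|^2/C}$. All constants are free of $n$.

Write $\mathcal H-\hat{\mathcal H}=(\chi_n\mathcal H-\hat{\mathcal H})+(1-\chi_n)\mathcal H$ in (S2). The first part contributes $O(e_n)$ to $v-\hat v$ in $C^4$. The contribution of the second part is bounded in $C^5$, and by (S3) it is negligible on $Q(0,\varrho_n/2+1)$. By interpolation, uniformly in time,
$$\|v-\hat v\|_{C^4(Q(0,\varrho_n/2))}\le Ce_n,\qquad\|v-\hat v\|_{C^4(\mathbb R^p)}\le C. \tag{S9}$$

The Gaussian bounds on the derivatives of $\nu_s$ give $\|(\mathcal H-\hat{\mathcal H})^*\nu_s\|_{C^2}\le Ce_n$. Applying (S2) to the adjoints yields $\|\hat\nu_s-\nu_s\|_{C^2}\le Ce_n$. Together with (S9), this gives $\|\hat\omega-\omega\|_{C^2}\le Ce_n$. Therefore $\hat g-g$ is $n^{o(1)}e_n$ in $C^2$, and
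$$\sup|\hat\varphi-\varphi|\to0. \tag{S10}$$

**Step 3: the bias.** By (S2),
$$\psi-\int\hat v(t,x)\nu(x)\,dx=\int_0^t\!\!\int\hat\nu_s\,(\theta-\hat\theta)^\top Jv(t-s,\cdot)\,dx\,ds=\int\chi_n\hat\omega^\top(\theta-\hat\theta)\,dx+O(e_n^2). \tag{S11}$$
The second equality uses (S9) on $Q(0,\varrho_n/2)$, and the Gaussian bound on $\hat\nu_s$ outside it.

The conditional mean of $\hat\varphi$ is $\int(f/\hat f)\,\hat{\mathcal T}_x(\mu-\hat\mu)\,dx$. Replacing $f/\hat f$ by one costs $n^{o(1)}e_n^2$. Since $\hat g$ has compact support in $x$, integration by parts gives
$$\int\hat{\mathcal T}_x(\mu-\hat\mu)\,dx=\int\!\!\int_0^\tau\hat g^\top(\partial_r-\tilde{\mathcal A})(\mu-\hat\mu)\,dr\,dx .$$
By (2),
$$(\partial_r-\tilde{\mathcal A})(\mu-\hat\mu)=\mathsf F(\mu)^\top(\beta-\tilde\beta)-\{\partial_r\hat\mu-\mathsf F(\hat\mu)^\top\tilde\beta\}.$$
The term in braces integrates to zero against $\hat g$, by the normal equations (3). Replacing $\mathsf F(\mu)$ by $\mathsf F(\hat\mu)$ in the other term costs $n^{o(1)}e_n^2$. Finally, $\int_0^\tau\mathsf F(\hat\mu)\hat g\,dr=\chi_n(\hat\omega^\top,0)^\top$. Hence
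$$E(\hat\varphi\mid\text{training data})=\int\chi_n\hat\omega^\top(\theta-\tilde\theta)\,dx+O(n^{o(1)}e_n^2). \tag{S12}$$
By (S11) and (S12), the conditional mean of (5) is $\psi+o(n^{-1/2})$.

**Step 4: the limit.** By (S10) and Chebyshev's inequality, the centered fold average of $\hat\varphi-\varphi$ is $o_p(n^{-1/2})$. Averaging over folds gives the stated expansion, and the central limit theorem gives normality. Consistency of $\hat{\mathcal V}$ follows from (S10) and the law of large numbers.

**Step 5: nuisance estimators exist.** Take a smooth kernel supported in $(0,1)$, of order $l=2(2p+8)$, with bandwidth $b_n=n^{-1/(3l)}$. Estimate $f$ and $f\mu$ by product-kernel averages in $x$ of $1\{Z=d\}$ and $1\{Z=d\}Y(r)$. Smooth $Y$ in $r$ with the same kernel, looking forward near $0$ and backward near $\tau$. Join the two versions by a fixed smooth partition of unity.

Because $f$ and $f\mu$ have bounded derivatives of all orders, the bias is $O(b_n^l)=O(n^{-1/3})$ in $C^7$. Each summand has norm $O(b_n^{-2p-8})$ in the Sobolev space $H^{p+8}$. By independence and Sobolev embedding, the stochastic error in $C^7$ is $O_p(n^{-1/2}b_n^{-2p-8})=O_p(n^{-1/3})$. Let $\hat\mu$ be the ratio of the two estimators. On $B_n$, division costs a factor $n^{o(1)}$. So Assumption 3(iii) holds for every $\varepsilon<1/12$. $\square$
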